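\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal inexact proximal $\epsilon$-subgradient methods\\ for composite convex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a sum $f+g$ of convex functions can be minimized when the proximal operator of $g$ is known only up to a fixed relative error $\sigma<1$. We add a dual correction to the inexact proximal $\epsilon$-subgradient methods of D\'iaz Mill\'an and Pent\'on Machado. If $f$ and $g$ have Lipschitz constants $M$ and $K$, and a solution lies within distance $D$, then the error after $N$ iterations is at most $D\sqrt{M^2+\sigma^2K^2}/\sqrt N+KD/N$, over any closed convex set. No method, even a randomized one, has a smaller leading constant. For unconstrained problems with arbitrary $g$, the optimal leading term is $\max\{1,\sigma/\sqrt{1-\sigma^2}\}MD/\sqrt N$. Thus relative errors are asymptotically free exactly when $\sigma^2\le1/2$. For smooth $f$ we give an accelerated method and a matching lower bound, which shows that the rate $1/N^2$ is unattainable under this error criterion. We also prove weak convergence for diminishing stepsizes with no bound on the subgradients of $g$.
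\end{abstract}

\medskip
\noindent{\small{\bf AMS Classification (2020):} 65K05, 90C25, 90C60, 68Q25.}

\section{Introduction}\label{sec:int}

Let $\HH$ be a real Hilbert space, let $f,g:\HH\to\left]-\infty,\infty\right]$ be proper closed convex functions and let $C\subseteq\HH$ be closed and convex. We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in C}\ F(x):=f(x)+g(x).
\end{equation}

The \emph{proximal subgradient} method treats $f$ by subgradient steps and $g$ by proximal steps; see \cite{BC}. A proximal step usually calls for an inner iterative solver, and hence for a rule that stops it. \emph{Absolute} rules \cite{Rock,SLB,VSBV} prescribe a sequence of tolerances. The \emph{relative} rule of Solodov and Svaiter \cite{SS99} has a single parameter $\sigma\in[0,1[$. At a point $z$, with stepsize $\alpha$, it accepts any triplet $(x,w,\epsilon)$ such that
\begin{equation}\label{eq:rel}
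w\in\partial_\epsilon g(x),\qquad \norm{\alpha w+x-z}^2+2\alpha\epsilon\le\sigma^2\norm{x-z}^2 .
\end{equation}

D\'iaz Mill\'an and Pent\'on Machado \cite{DM} introduced two \emph{inexact proximal $\epsilon$-subgradient} methods (P$\epsilon$-SMs) for \eqref{eq:problem}, one for each type of rule. Their convergence theorems require bounded subgradients of both functions. Let $M$ and $K$ be the bounds for $f$ and $g$, and let $D$ bound the initial distance to a solution. Under \eqref{eq:rel}, their estimate \cite[Lemma 4]{DM} with the best constant stepsize guarantees, after $N$ iterations, the error
\begin{equation}\label{eq:old}
\frac{D}{\sqrt N}\sqrt{(M+K)^2+\frac{\sigma^2K^2}{(1-\sigma)^2}} .
\end{equation}
For smooth $f$ they obtain the rate $\mathcal O(1/N^2)$ under another criterion, and they report that they could not prove convergence of an accelerated method under \eqref{eq:rel}.

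Later work has mostly concerned more accurate proximal steps. For exact steps, Yurtsever, Gu and Sra \cite{YGS} showed that the splitting method of Davis and Yin \cite{DY}, run with subgradients of $f$, has error $\mathcal O(1/\sqrt N)$, with $K$ multiplying only a term of order $1/N$. The accelerated methods of \cite{MS,DM,BGK,BTB2} allow relative errors, but measure them against quantities that vanish at a solution of \eqref{eq:problem}. So do the splitting methods of \cite{EY,Sv}. The tolerance in \eqref{eq:rel} does not vanish there in general: $\norm{x-z}$ remains comparable to $\alpha\norm{w}$, where $w$ approximates a subgradient of $g$ alone. We refer to \cite{BTB1} for a survey of error criteria, to \cite{AFP} for inexact projections, and to \cite{Gar} for lower bounds under a different relaxation of the proximal oracle. To our knowledge, the complexity of \eqref{eq:problem} under \eqref{eq:rel} has not been determined.

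Our first aim is to replace \eqref{eq:old} by the best possible estimate. Throughout the paper we write
\[
\kappa:=\frac{\sigma}{\sqrt{1-\sigma^2}} .
\]
We add one vector update to the methods of \cite{DM}, with no additional oracle call or projection onto $C$. The average of the resulting iterates has error at most
\begin{equation}\label{eq:new1}
\frac{D}{\sqrt N}\sqrt{M^2+\Big(\sigma+\frac1{\sqrt N}\Big)^2K^2}
\end{equation}
(Theorem \ref{th:1}), and no method can guarantee less than $D\sqrt{M^2+\sigma^2K^2}/\sqrt{N+1}$ (Theorem \ref{th:low}). For $M=K$, the factor $4+\sigma^2/(1-\sigma)^2$ in the iteration count of \cite{DM} thus becomes $1+\sigma^2$, and this is optimal. At $\sigma^2=0.9$, the fastest relative tolerance in the experiments of \cite{DM}, the two factors are about $346$ and $1.9$.

When $C=\HH$, the same algorithm needs no bound on $g$, which may be extended-valued. Its error is then at most
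\begin{equation}\label{eq:new2}
\max\{1,\kappa\}\,MD\Big(\frac1{\sqrt N}+\frac3N\Big)
\end{equation}
(Theorem \ref{th:2}), again with the optimal leading constant. In particular, the leading term equals that for exact proximal steps if and only if $\sigma^2\le1/2$. We also remove the boundedness assumptions on $\partial g$ from the weak convergence theorem of \cite{DM}, for the original algorithms as well as the corrected one (Theorem \ref{th:3}).

Our second aim is to settle the question of acceleration when \eqref{eq:rel} is applied to $g$ itself, as in \cite[Algorithm 2]{DM}. Suppose that $C=\HH$, that $\nabla f$ is $L$-Lipschitz and that $\norm{\nabla f(x^\star)}\le G$ at a solution $x^\star$. We prove (Theorems \ref{th:acc} and \ref{th:low}, Corollary \ref{cor}) that the optimal error is, up to absolute constants,
\begin{equation}\label{eq:new3}
\frac{LD^2}{N^2}+\frac{\kappa^2LD^2}{N}+\frac{\kappa GD}{\sqrt N},
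\end{equation}
and we find its exact leading term. For $\sigma>0$ no method has the rate $\mathcal O(1/N^2)$, even if $G=0$.

Section \ref{sec:pre} collects notation and auxiliary facts. Section \ref{sec:alg} presents the corrected P$\epsilon$-SM, and Section \ref{sec:conv} analyzes it for constant and diminishing stepsizes. Section \ref{sec:acc} treats smooth $f$. Section \ref{sec:low} contains the lower bounds and Section \ref{sec:con} some closing comments. Two constructions of a standard type are deferred to the Appendix.

\section{Preliminaries}\label{sec:pre}

We write $s^\star$ for the optimal value of \eqref{eq:problem}, $S^\star$ for its solution set, $P_C$ for the projection onto $C$, and $B_R$ for the closed ball of radius $R$ about the origin. We put $t_+:=\max\{t,0\}$. We will use the identity $1+\kappa^2=1/(1-\sigma^2)$ and the inequality
\begin{equation}\label{eq:young}
\norm{a+a'}^2\le\frac{\norm{a}^2}{s}+\frac{\norm{a'}^2}{1-s},\qquad a,a'\in\HH,\quad 0<s<1 .
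\end{equation}

\begin{definition}
Let $h$ be a proper convex function and $\epsilon\ge0$. The $\epsilon$-\emph{subdifferential} $\partial_\epsilon h(x)$ is the set of $v\in\HH$ such that $h(x')\ge h(x)+\inpr{v}{x'-x}-\epsilon$ for all $x'\in\HH$. We write $\partial h:=\partial_0h$.
\end{definition}

The next facts are standard; see for instance \cite{BaCo}.

\begin{proposition}\label{prop:basic}
Let $h:\HH\to\R$ be convex.
\begin{itemize}
\item[(i)] If $h$ is $M$-Lipschitz, then $\partial_\epsilon h(x)\subseteq B_M$ for all $x\in\HH$ and $\epsilon\ge0$.
\item[(ii)] If $h$ has an $L$-Lipschitz gradient, then for all $x,y\in\HH$
\[
\frac1{2L}\norm{\nabla h(x)-\nabla h(y)}^2\le h(x)-h(y)-\inpr{\nabla h(y)}{x-y}\le\frac L2\norm{x-y}^2 .
\]
\end{itemize}
\end{proposition}

One definition will cover both the absolute and the relative criterion.

\begin{definition}
Let $\sigma\in[0,1[$, $r\ge0$, $\alpha>0$ and $z\in\HH$. A triplet $(x,w,\epsilon)\in\HH\times\HH\times\R_+$ is a $(\sigma,r)$-\emph{approximate solution} at $(\alpha,z)$ if
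\[
w\in\partial_\epsilon g(x),\qquad\norm{\alpha w+x-z}^2+2\alpha\epsilon\le\sigma^2\norm{x-z}^2+r^2 .
\]
For $r=0$, which is \eqref{eq:rel}, we call it a $\sigma$-\emph{approximate solution}.
\end{definition}

The exact proximal point always provides such a triplet. After a change of stepsize, the error can be measured against $\norm{w}$ instead of $\norm{x-z}$. This will remove the factor $(1-\sigma)^{-2}$ from \eqref{eq:old}.

\begin{lemma}\label{lem:scale}
If $(x,w,\epsilon)$ is a $(\sigma,r)$-approximate solution at $((1-\sigma^2)\alpha,z)$, then
\[
\norm{\alpha w+x-z}^2+2\alpha\epsilon\le\sigma^2\alpha^2\norm{w}^2+\frac{r^2}{1-\sigma^2}.
\]
\end{lemma}

\begin{proof}
With $\theta=1-\sigma^2$ and $p=x-z$, the hypothesis reads
$\theta^2\alpha^2\norm{w}^2+2\theta\alpha(\inpr{w}{p}+\epsilon)+\theta\norm{p}^2\le r^2$.
Divide by $\theta$ and add $\sigma^2\alpha^2\norm{w}^2$ to both sides.
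\end{proof}

The criterion of \cite{SS01}, also used in \cite{DM}, has $\sigma^2(\norm{\alpha w}^2+\norm{x-z}^2)$ on the right-hand side of \eqref{eq:rel}. The same expansion shows that it describes exactly the $\sigma'$-approximate solutions at $((1-\sigma^2)\alpha,z)$, where $1-\sigma'^2=(1-\sigma^2)^2$. Our results therefore cover this criterion too, when it is applied to $g$.

\begin{definition}
A sequence $(x^k)$ is \emph{quasi-Fej\'er convergent} to a nonempty set $S$ if, for each $x\in S$, there is a summable sequence $(\delta_k)\subset\R_+$ with $\norm{x^{k+1}-x}^2\le\norm{x^k-x}^2+\delta_k$ for all $k$.
\end{definition}

\begin{proposition}[{\cite[Chapter 5]{BaCo}}]\label{prop:fejer}
If $(x^k)$ is quasi-Fej\'er convergent to $S$, then $(\norm{x^k-x})$ converges for each $x\in S$. If moreover all weak accumulation points of $(x^k)$ lie in $S$, then $(x^k)$ converges weakly to a point of $S$.
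\end{proposition}

\begin{lemma}\label{lem:seq}
Let $\alpha_k>0$ and $\zeta_k\ge0$ satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k\zeta_k<\infty$. Then there are indices $m(k)\ge k$ such that $\zeta_{m(k)}\to0$ and $\sum_{j=k}^{m(k)-1}\alpha_j\to0$.
\end{lemma}

\begin{proof}
Put $\tau_k=(1/k+\sum_{j\ge k}\alpha_j\zeta_j)^{1/2}$, so that $0<\tau_k\to0$. Let $m(k)$ be the first $j\ge k$ with $\zeta_j\le\tau_k$; it exists because $\sum_j\alpha_j=\infty$. Then $\tau_k\sum_{j=k}^{m(k)-1}\alpha_j\le\sum_{j\ge k}\alpha_j\zeta_j\le\tau_k^2$.
\end{proof}

\section{An inexact P$\epsilon$-SM with dual correction}\label{sec:alg}

In the methods of \cite{DM}, the approximate proximal point and the next feasible iterate may differ in the same direction at every iteration. The algorithm below accumulates these differences in a vector $\lambda^k$ and shifts the proximal center by it, so that their effect on the objective is controlled on average. Our standing assumptions are:
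\begin{enumerate}
\item[(A.1)] $C\subseteq\inte(\dom f)$;
\item[(A.2)] $C=\HH$ or $C\cap\inte(\dom g)\ne\emptyset$.
\end{enumerate}
Both follow from the assumptions $\dom g\subseteq\dom f$ and $\emptyset\neq C\subseteq\inte(\dom g)$ of \cite{DM}.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\begin{algorithm}\label{alg:1}
Fix $\sigma\in[0,1[$, $\theta\in\{1,1-\sigma^2\}$, $b\in\left]0,1\right]$, $R\ge0$, stepsizes $\alpha_k>0$ and tolerances $r_k,\epsilon_k\ge0$. Take $y^0\in\HH$ and $\lambda^0=0$. For $k=0,1,\dots$
\begin{enumerate}
\item Find a $(\sigma,r_k)$-approximate solution $(\overline x^k,\overline w^k,\overline\epsilon_k)$ at $(\theta\alpha_k,\ y^k+\alpha_k\lambda^k)$.
\item Set
\[
x^{k+1}=P_C(y^k-\alpha_k\overline w^k),\qquad
\lambda^{k+1}=P_{B_R}\Big(\lambda^k+\frac b{\alpha_k}(x^{k+1}-\overline x^k)\Big).
\]
\item Take $u^{k+1}\in\partial_{\epsilon_{k+1}}f(x^{k+1})$ and set $y^{k+1}=x^{k+1}-\alpha_{k+1}u^{k+1}$.
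\end{enumerate}
\end{algorithm}}}
\medskip

We comment on three points. First, step 3 can always be carried out, by (A.1). Second, for $R=0$ and $\theta=1$ the scheme contains Algorithm 1 of \cite{DM} (take $\sigma=0$) and Algorithm 2 of \cite{DM} (take $r_k=0$), started after their first subgradient step. Third, with exact steps, a constant stepsize, $b=1$ and no projection of $\lambda^k$, it is the Davis--Yin iteration \cite{DY,YGS} in the variable $x^k-\alpha\lambda^k$. The dual variable is borrowed from that method. What makes it effective under \eqref{eq:rel} is that it moves slowly: for $\sigma>0$ we will take $b$ of order $1/\sqrt N$.

The analysis uses the quantities
\[
p^k:=\overline x^k-y^k-\alpha_k\lambda^k,\qquad e^k:=\alpha_k\overline w^k+p^k,\qquad q^k:=\overline x^k-e^k-x^{k+1},\qquad
\Delta_k:=\norm{e^k}^2+2\alpha_k\overline\epsilon_k .
\]
Step 1 and Lemma \ref{lem:scale} give
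\begin{align}
\Delta_k&\le\sigma^2\norm{p^k}^2+r_k^2&&\text{if }\theta=1,\label{eq:D1}\\
\Delta_k&\le\sigma^2\alpha_k^2\norm{\overline w^k}^2+r_k^2/(1-\sigma^2)&&\text{if }\theta=1-\sigma^2.\label{eq:D2}
\end{align}

\begin{lemma}\label{lem:step}
Let $x\in C\cap\dom g$. For $k\ge0$,
\begin{equation}\label{eq:gstep}
\begin{split}
\norm{x^{k+1}-x}^2\le{}&\norm{y^k-x}^2-2\alpha_k\big[g(\overline x^k)-g(x)+\inpr{\lambda^k}{x^{k+1}-\overline x^k}\big]\\
&+\Delta_k-\norm{p^k+\alpha_k\lambda^k}^2-\norm{q^k}^2,
\end{split}
\end{equation}
and for $k\ge1$,
\begin{equation}\label{eq:fstep}
\norm{y^k-x}^2\le\norm{x^k-x}^2-2\alpha_k\big[f(x^k)-f(x)-\epsilon_k\big]+\alpha_k^2\norm{u^k}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $v:=\overline x^k-e^k=y^k-\alpha_k(\overline w^k-\lambda^k)$. Since $\overline w^k\in\partial_{\overline\epsilon_k}g(\overline x^k)$,
\begin{align*}
\norm{v-x}^2-\norm{y^k-x}^2&=\norm{v-\overline x^k}^2-\norm{y^k-\overline x^k}^2-2\alpha_k\inpr{\overline w^k-\lambda^k}{\overline x^k-x}\\
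&\le\Delta_k-\norm{p^k+\alpha_k\lambda^k}^2-2\alpha_k\big[g(\overline x^k)-g(x)\big]+2\alpha_k\inpr{\lambda^k}{\overline x^k-x}.
\end{align*}
Next, $x^{k+1}=P_C(v-\alpha_k\lambda^k)$ and $v-x^{k+1}=q^k$, so $\inpr{q^k-\alpha_k\lambda^k}{x^{k+1}-x}\ge0$. Hence
\[
\norm{x^{k+1}-x}^2-\norm{v-x}^2=-\norm{q^k}^2-2\inpr{q^k}{x^{k+1}-x}\le-\norm{q^k}^2-2\alpha_k\inpr{\lambda^k}{x^{k+1}-x}.
\]
The sum of the two estimates is \eqref{eq:gstep}. For \eqref{eq:fstep}, expand $\norm{x^k-\alpha_ku^k-x}^2$ and use $u^k\in\partial_{\epsilon_k}f(x^k)$.
\end{proof}

Our rates are stated for the averages
\[
\hat x^N:=\frac1N\sum_{k=1}^Nx^k\in C,\qquad\check x^N:=\frac1N\sum_{k=0}^{N-1}\overline x^k\in\dom g,\qquad\hat\epsilon_N:=\frac1N\sum_{k=1}^N\epsilon_k .
\]

\begin{lemma}\label{lem:erg}
Suppose that $\alpha_k\equiv\alpha$ and $\norm{u^k}\le M$ for all $k$. Then, for all $x\in C\cap\dom g$ and $N\ge1$,
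\[
f(\hat x^N)+g(\check x^N)+R\norm{\hat x^N-\check x^N}-F(x)\le\frac{\norm{y^0-x}^2+\sum_{k=0}^{N-1}T_k}{2\alpha N}+\frac\alpha2\Big(M^2+\frac{R^2}{bN}\Big)+\hat\epsilon_N,
\]
where $T_k:=\Delta_k-\norm{p^k+\alpha\lambda^k}^2-\norm{q^k}^2+b\norm{e^k+q^k}^2$.
\end{lemma}

\begin{proof}
Let $\xi\in B_R$. The map $P_{B_R}$ is nonexpansive and $\overline x^k-x^{k+1}=e^k+q^k$, so
\[
\frac{\alpha^2}b\norm{\lambda^{k+1}-\xi}^2\le\frac{\alpha^2}b\norm{\lambda^k-\xi}^2+2\alpha\inpr{\lambda^k-\xi}{x^{k+1}-\overline x^k}+b\norm{e^k+q^k}^2 .
\]
Add to this \eqref{eq:gstep}, and \eqref{eq:fstep} with index $k+1$. For $V_k:=\norm{y^k-x}^2+(\alpha^2/b)\norm{\lambda^k-\xi}^2$ we obtain
\[
2\alpha\big[f(x^{k+1})+g(\overline x^k)+\inpr{\xi}{x^{k+1}-\overline x^k}-F(x)-\epsilon_{k+1}\big]\le V_k-V_{k+1}+\alpha^2M^2+T_k .
\]
Sum over $k=0,\dots,N-1$, using $V_N\ge0$ and $V_0\le\norm{y^0-x}^2+\alpha^2R^2/b$. Then divide by $2\alpha N$, apply Jensen's inequality to $f$ and $g$, and maximize over $\xi\in B_R$.
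\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{Constant stepsize}

We begin with a general set $C$, under the following condition:
\begin{enumerate}
\item[(A.3)] $\norm{u^k}\le M$ and $\norm{\overline w^k}\le K$ for all $k$, and $\partial g(x)\cap B_K\neq\emptyset$ for all $x\in C$, where $M,K>0$.
\end{enumerate}
This is assumption A.3 of \cite{DM}, with separate constants for $f$ and $g$, and with the last bound required on $C$ rather than only at the iterates. By Proposition \ref{prop:basic}(i), it holds if $f$ is $M$-Lipschitz and $g$ is $K$-Lipschitz on $\HH$.

\begin{theorem}\label{th:1}
Assume \emph{(A.3)} and run Algorithm \ref{alg:1} with $\alpha_k\equiv\alpha$, $\theta=1-\sigma^2$ and $R=K$.
\begin{enumerate}
\item[(i)] If $b<1$, then for all $x\in C$ and $N\ge1$,
\begin{equation}\label{eq:th1}
F(\hat x^N)-F(x)\le\frac1{2\alpha N}\bigg(\norm{y^0-x}^2+\frac{\sum_{k<N}r_k^2}{(1-b)(1-\sigma^2)}\bigg)+\frac\alpha2\Big(M^2+\frac{\sigma^2K^2}{1-b}+\frac{K^2}{bN}\Big)+\hat\epsilon_N .
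\end{equation}
\item[(ii)] If $b<1$, $r_k\to0$ and $\epsilon_k\to\epsilon$, then, with $s^\star=-\infty$ allowed,
\[
\limsup_{N\to\infty}F(\hat x^N)\le s^\star+\epsilon+\frac\alpha2\Big(M^2+\frac{\sigma^2K^2}{1-b}\Big).
\]
\item[(iii)] Let $r_k\equiv0$, $S^\star\ne\emptyset$ and $\dist(y^0,S^\star)\le D$ with $D>0$. Given $N\geq1$, put
\[
\Gamma=\sqrt{M^2+(\sigma+N^{-1/2})^2K^2},\qquad\alpha=\frac D{\Gamma\sqrt N},\qquad b=\frac1{1+\sigma\sqrt N}.
\]
Then $F(\hat x^N)-s^\star\le\Gamma D/\sqrt N+\hat\epsilon_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\hat x^N\in C$, (A.3) gives $g(\hat x^N)\le g(\check x^N)+K\norm{\hat x^N-\check x^N}$. So the left-hand side in Lemma \ref{lem:erg} is at least $F(\hat x^N)-F(x)$. By \eqref{eq:young}, $b\norm{e^k+q^k}^2\le\norm{q^k}^2+\frac b{1-b}\norm{e^k}^2$. Together with $\norm{e^k}^2\le\Delta_k$ and \eqref{eq:D2}, this yields
\[
T_k\le\frac{\Delta_k}{1-b}\le\frac1{1-b}\Big(\sigma^2\alpha^2K^2+\frac{r_k^2}{1-\sigma^2}\Big),
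\]
and \eqref{eq:th1} follows.

(ii) Let $N\to\infty$ in \eqref{eq:th1} and take the infimum over $x\in C$.

(iii) Take $x=P_{S^\star}(y^0)$. If $\sigma>0$, our choice of $b$ gives $\sigma^2/(1-b)+1/(bN)=(\sigma+N^{-1/2})^2$. Then \eqref{eq:th1} yields
\[
F(\hat x^N)-s^\star\le\frac{D^2}{2\alpha N}+\frac{\alpha\Gamma^2}2+\hat\epsilon_N=\frac{\Gamma D}{\sqrt N}+\hat\epsilon_N .
\]
If $\sigma=0$, then $b=1$, $\Delta_k=0$ and $e^k=0$. Thus $T_k\le0$, and Lemma \ref{lem:erg} gives the same bound.
\end{proof}

Let $M=K=c$. The stepsize term in \cite[Theorem 1]{DM} is $\frac12\alpha c^2\big(4+\sigma^2/(1-\sigma)^2\big)$, where $\sigma=0$ corresponds to absolute errors. In item (ii) it is as close as we wish to $\frac12\alpha c^2(1+\sigma^2)$, which stays bounded as $\sigma\to1$.

If $C=\HH$, the Lipschitz continuity of $f$ can replace that of $g$. Constraints may still be included in $g$, and they are then handled by the inexact proximal step.

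\begin{theorem}\label{th:2}
Let $C=\HH$, let $f$ be $M$-Lipschitz on $\HH$, and let $g$ be any proper closed convex function. Suppose that $S^\star\ne\emptyset$ and $\dist(y^0,S^\star)\le D$, where $M,D>0$. Given $N\geq1$, put $\nu=\max\{1,\kappa\}$ and run Algorithm \ref{alg:1} with
\[
\theta=1,\qquad r_k\equiv0,\qquad R=M,\qquad b=\frac{1-\sigma^2}{1+\sqrt N},\qquad\alpha_k\equiv\alpha=\frac{D}{\nu M(\sqrt N+3)} .
\]
Then
\[
F(\check x^N)-s^\star\le\nu MD\Big(\frac1{\sqrt N}+\frac3N\Big)+\hat\epsilon_N .
\]
\end{theorem}

\begin{proof}
We have $\norm{u^k}\le M$ and $f(\check x^N)\le f(\hat x^N)+M\norm{\hat x^N-\check x^N}$. So the left-hand side in Lemma \ref{lem:erg} is at least $F(\check x^N)-F(x)$.

Since $C=\HH$, we have $q^k=\alpha\lambda^k$. Write $\rho=\norm{p^k}$ and $\ell=\alpha\norm{\lambda^k}\le\alpha M$. By \eqref{eq:D1}, $\norm{e^k}^2\le\Delta_k\le\sigma^2\rho^2$. Therefore
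\begin{align*}
T_k&\le\sigma^2\rho^2-(\rho-\ell)^2-\ell^2+b(\sigma\rho+\ell)^2\\
&=-(1-\sigma^2-b\sigma^2)\rho^2+2(1+b\sigma)\rho\ell-(2-b)\ell^2 .
\end{align*}
Let $\tau=1/(1+\sqrt N)$, so that $1-\sigma^2-b\sigma^2=(1-\sigma^2)(1-\tau\sigma^2)>0$. Maximizing over $\rho$ gives $T_k\le(\chi-1)\ell^2$, where
\[
\chi:=\frac{(1+b\sigma)^2}{1-\sigma^2-b\sigma^2}-(1-b)=\frac{\sigma^2+b(1+2\sigma)}{1-\sigma^2-b\sigma^2}\le\frac{\kappa^2+3\tau}{1-\tau}\le\nu^2\Big(1+\frac4{\sqrt N}\Big).
\]
The last expression exceeds $1$, so $T_k+\alpha^2M^2\le\nu^2(1+4/\sqrt N)\alpha^2M^2$. In addition,
\[
\frac1{bN}=(1+\kappa^2)\frac{1+\sqrt N}N\le2\nu^2\Big(\frac1{\sqrt N}+\frac1N\Big).
\]
Since $1+6/\sqrt N+2/N\le(1+3/\sqrt N)^2$, Lemma \ref{lem:erg} with $x=P_{S^\star}(y^0)$ gives
\[
F(\check x^N)-s^\star\le\frac{D^2}{2\alpha N}+\frac\alpha2\nu^2M^2\Big(1+\frac3{\sqrt N}\Big)^2+\hat\epsilon_N .
\]
It remains to insert the value of $\alpha$.
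\end{proof}

\subsection{Diminishing stepsize}

We now turn to the iterates themselves. With $R=0$ and $\theta=1$, the next theorem applies to both algorithms of \cite{DM} and contains \cite[Theorem 2(ii)--(iv)]{DM}. In that case weak convergence needs no bound on the subgradients of $g$, and those of $f$ may grow linearly.

\begin{theorem}\label{th:3}
Let $S^\star\ne\emptyset$. Run Algorithm \ref{alg:1} with any $b$ and $R$, and with
\[
\sum_k\alpha_k=\infty,\qquad\sum_k(\alpha_k^2+\alpha_k\epsilon_k+r_k^2)<\infty .
\]
Suppose that $\norm{u^k}\le M(1+\norm{x^k})$ for all $k$. If $\theta\ne1$, suppose also that $(\overline w^k)$ is bounded. Then:
\begin{enumerate}
\item[(i)] $(x^k)$ is quasi-Fej\'er convergent to $S^\star$, and $\overline x^k-x^k\to0$;
\item[(ii)] $(x^k)$ converges weakly to a point of $S^\star$;
\item[(iii)] if in addition $\epsilon_k\to0$ and there is a bounded sequence $w^k\in\partial g(x^k)$, then $F(x^k)\to s^\star$.
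\end{enumerate}
\end{theorem}

\begin{proof}
If $\theta\ne1$, then $(\Delta_k)$ is summable by \eqref{eq:D2}. After enlarging $(r_k)$, we may thus assume that \eqref{eq:D1} holds in either case. For $\xi\in\HH$ and $k\ge1$ define
\[
\mathcal L_k(\xi):=f(x^k)+g(\overline x^k)+\inpr{\xi}{x^k-\overline x^k}.
\]
Let $x\in C\cap\dom g$. Add \eqref{eq:gstep} and \eqref{eq:fstep}, and use $2\alpha_k\inpr{\lambda^k}{q^k}-\norm{q^k}^2\le\alpha_k^2\norm{\lambda^k}^2$. This gives
\begin{align*}
\norm{x^{k+1}-x}^2\le{}&\norm{x^k-x}^2-2\alpha_k\big[\mathcal L_k(\xi)-F(x)\big]-(1-\sigma^2)\norm{p^k}^2+r_k^2+2\alpha_k\epsilon_k\\
&+\alpha_k^2\norm{u^k}^2+2\alpha_k\inpr{\lambda^k}{e^k-p^k}+2\alpha_k\inpr{\xi}{x^k-\overline x^k}.
\end{align*}
Here $\norm{\lambda^k}\le R$, $\norm{e^k-p^k}\le2\norm{p^k}+r_k$ and
\begin{equation}\label{eq:diff}
\overline x^k-x^k=p^k+\alpha_k(\lambda^k-u^k).
\end{equation}
By Young's inequality there is a constant $c_1$, depending only on $\sigma$ and $R$, such that
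\begin{equation}\label{eq:qf}
\norm{x^{k+1}-x}^2\le\norm{x^k-x}^2-2\alpha_k\big[\mathcal L_k(\xi)-F(x)\big]-\frac{1-\sigma^2}2\norm{p^k}^2+\delta_k(\xi),
\end{equation}
where $\delta_k(\xi):=c_1\big[\alpha_k^2(1+\norm{\xi}^2+\norm{u^k}^2)+r_k^2+\alpha_k\epsilon_k\big]$ does not depend on $x$.

(i) Fix $x^\star\in S^\star$. By (A.1) and (A.2) the subdifferential sum rule applies. Hence there are $u^\star\in\partial f(x^\star)$ and $w^\star\in\partial g(x^\star)$ with $\inpr{u^\star+w^\star}{x-x^\star}\ge0$ for all $x\in C$. The two subgradient inequalities give
\[
\zeta_k:=\mathcal L_k(w^\star)-s^\star\ge\inpr{u^\star+w^\star}{x^k-x^\star}\ge0 .
\]
Use \eqref{eq:qf} with $x=x^\star$ and $\xi=w^\star$. By the growth condition on $u^k$, the numbers $a_k=1+\norm{x^k-x^\star}^2$ satisfy $a_{k+1}\le(1+\eta_k)a_k$ for a summable sequence $(\eta_k)$. So $(x^k)$ and $(u^k)$ are bounded, and $\sum_k\delta_k(w^\star)<\infty$. Now \eqref{eq:qf}, with $\xi=w^\star$ and any $x\in S^\star$, gives quasi-Fej\'er convergence. It also gives $\sum_k\alpha_k\zeta_k<\infty$ and $p^k\to0$. By \eqref{eq:diff}, $\overline x^k-x^k\to0$.

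(ii) Let $m(k)$ be given by Lemma \ref{lem:seq}, and suppose that $x^k\rightharpoonup\tilde x$ along a subsequence. Passing to a further subsequence, we may assume that $x^{m(k)}\rightharpoonup x'\in C$. Then also $\overline x^{m(k)}\rightharpoonup x'$. Since $\zeta_{m(k)}\to0$, we have $f(x^{m(k)})+g(\overline x^{m(k)})\to s^\star$. Weak lower semicontinuity yields $x'\in S^\star$. We show that $\tilde x=x'$.

Let $x\in C\cap\dom g$. Summing \eqref{eq:qf} with $\xi=w^\star$ from $k$ to $m(k)-1$ gives
\[
\norm{x^{m(k)}-x}^2-\norm{x^k-x}^2\le2(F(x)-s^\star)\sum_{j=k}^{m(k)-1}\alpha_j+\sum_{j\ge k}\delta_j(w^\star),
\]
and the right-hand side tends to $0$. Moreover $(\norm{x^k-x'})$ converges, by Proposition \ref{prop:fejer}. So the continuous affine function $\psi(y)=\norm{y-x}^2-\norm{y-x'}^2$ satisfies $\limsup_k[\psi(x^{m(k)})-\psi(x^k)]\le0$. Hence $\psi(x')\le\psi(\tilde x)$, that is,
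\[
\norm{x'-x}^2+\norm{\tilde x-x'}^2\le\norm{\tilde x-x}^2 .
\]
By (i), $\tilde x$ belongs to $C$ and to the closure of $\dom g$. By (A.2), it is a limit of points $x\in C\cap\dom g$; if $C\ne\HH$, take them on the segment from $\tilde x$ to a point of $C\cap\inte(\dom g)$. Letting $x\to\tilde x$ gives $\tilde x=x'\in S^\star$. Proposition \ref{prop:fejer} concludes.

(iii) We have $\mathcal L_k(w^k)\ge F(x^k)$ and $\sum_k\delta_k(w^k)<\infty$. By \eqref{eq:qf} with $x=x^\star$, the gaps $\zeta_k'=F(x^k)-s^\star\geq0$ satisfy $\sum_k\alpha_k\zeta'_k<\infty$. With $c_2=\sup_k\norm{u^k+w^k}$ we also have
\begin{equation}\label{eq:lip}
F(x^k)\le F(x)+c_2\norm{x^k-x}+\epsilon_k\qquad\text{for all }x\in\HH,
\end{equation}
so $(\zeta'_k)$ is bounded. Let $m'(k)$ be given by Lemma \ref{lem:seq} for $(\zeta_k')$. Sum \eqref{eq:qf} over $j=k,\dots,m'(k)-1$, with $\xi=w^j$ and $x=x^k$, to obtain
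\[
\norm{x^{m'(k)}-x^k}^2\le2\zeta'_k\sum_{j=k}^{m'(k)-1}\alpha_j+\sum_{j\ge k}\delta_j(w^j)\to0 .
\]
Now \eqref{eq:lip} with $x=x^{m'(k)}$ gives $\zeta'_k\to0$.
\end{proof}

\section{An inexact accelerated PGM}\label{sec:acc}

In this section $C=\HH$, $0<\sigma<1$, $f$ has an $L$-Lipschitz gradient on $\HH$ with $L>0$, and $x^\star\in S^\star$. We study an accelerated \emph{proximal gradient} method (PGM).

The accelerated method of \cite{DM} applies its error criterion to the tilted function $g+\inpr{\nabla f(\tilde x^k)}{\cdot}$ at the extrapolated point $\tilde x^k$. If \eqref{eq:rel} is applied in that way, the rate $2LD^2/((1-\sigma^2)N^2)$ is known \cite[Corollary 9]{BTB2}. Here we apply \eqref{eq:rel} to $g$. The recursion is that of Monteiro and Svaiter \cite{MS}. Its weights will first grow linearly and then stay constant, a device taken from the intermediate gradient methods of \cite{DGN2}.

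\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\begin{algorithm}\label{alg:2}
Fix weights $\beta_k>0$. Take $x^0=\overline x^0\in\HH$ and $t_0=0$. For $k=1,2,\dots$
\begin{enumerate}
\item Set
\[
t_k=t_{k-1}+\beta_k,\qquad\alpha_k=\frac{\beta_k^2}{t_k},\qquad\tilde x^k=\frac{t_{k-1}\overline x^{k-1}+\beta_kx^{k-1}}{t_k},\qquad u^k=\nabla f(\tilde x^k).
\]
\item Find a $\sigma$-approximate solution $(\overline x^k,\overline w^k,\overline\epsilon_k)$ at $(\alpha_k,\ \tilde x^k-\alpha_ku^k)$.
\item Set $x^k=x^{k-1}-\beta_k(u^k+\overline w^k)$.
\end{enumerate}
\end{algorithm}}}
\medskip

Fix $\gamma\in\left]0,1\right[$ and put
\[
\mu:=\frac{\gamma(1-\sigma^2)}L,\qquad\tilde\kappa:=\frac\kappa{\sqrt{1-\gamma}},\qquad
E_k:=t_k\big(F(\overline x^k)-s^\star\big)+\frac12\norm{x^k-x^\star}^2,
\]
where $E_0:=\frac12\norm{x^0-x^\star}^2$.

\begin{lemma}\label{lem:acc}
If $k\ge1$ and $\alpha_k\le\mu$, then
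\[
E_k-E_{k-1}\le\frac{\beta_k}2\Big(\beta_k\tilde\kappa^2\norm{u^k}^2-\frac1L\norm{u^k-\nabla f(x^\star)}^2\Big).
\]
\end{lemma}

\begin{proof}
Write $v=u^k+\overline w^k$ and $d=\overline x^k-\tilde x^k$. By Proposition \ref{prop:basic}(ii) and $\overline w^k\in\partial_{\overline\epsilon_k}g(\overline x^k)$, every $x\in\dom g$ satisfies
\[
F(\overline x^k)-F(x)\le\inpr{v}{\overline x^k-x}+\overline\epsilon_k+\frac L2\norm{d}^2-\frac1{2L}\norm{u^k-\nabla f(x)}^2 .
\]
Add this inequality at $x=x^\star$ with weight $\beta_k$ and, if $k>1$, at $x=\overline x^{k-1}$ with weight $t_{k-1}$. We use the identities
\begin{gather*}
t_k\overline x^k-t_{k-1}\overline x^{k-1}-\beta_kx^\star=t_kd+\beta_k(x^{k-1}-x^\star),\\
\tfrac12\norm{x^k-x^\star}^2-\tfrac12\norm{x^{k-1}-x^\star}^2=-\beta_k\inpr{v}{x^{k-1}-x^\star}+\tfrac12t_k\alpha_k\norm{v}^2 .
\end{gather*}
With $c=1-\alpha_kL$, the result is
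\[
E_k-E_{k-1}\le\frac{t_k}{2\alpha_k}\Big[\norm{\alpha_kv+d}^2+2\alpha_k\overline\epsilon_k-c\norm{d}^2\Big]-\frac{\beta_k}{2L}\norm{u^k-\nabla f(x^\star)}^2 .
\]
Note that $c\le1$ and $c-\sigma^2\ge(1-\gamma)(1-\sigma^2)$. By step 2, and by \eqref{eq:young} with $s=\sigma^2/c$, the bracket is at most
\[
\sigma^2\norm{d+\alpha_ku^k}^2-c\norm{d}^2\le\frac{c\sigma^2}{c-\sigma^2}\alpha_k^2\norm{u^k}^2\le\tilde\kappa^2\alpha_k^2\norm{u^k}^2 .
\]
The claim follows because $t_k\alpha_k=\beta_k^2$.
\end{proof}

\begin{theorem}\label{th:acc}
Let $\norm{x^0-x^\star}\le D$ with $D>0$, and let $\norm{\nabla f(x^\star)}\le G$. Given $N\ge1$, run Algorithm \ref{alg:2} with
\[
\beta_k=\min\Big\{\frac{\mu k}2,\ \beta\Big\},\qquad\text{where}\quad\beta=\frac1{\tilde\kappa^2(L+G/\delta)},\quad\delta=\frac{\tilde\kappa D}{\sqrt N}.
\]
Then
\begin{equation}\label{eq:acc}
F(\overline x^N)-s^\star\le\frac{\kappa GD}{\sqrt{(1-\gamma)N}}+\frac{\kappa^2LD^2}{2(1-\gamma)N}+\frac{2LD^2}{\gamma(1-\sigma^2)N^2}.
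\end{equation}
\end{theorem}

\begin{proof}
For $j\le k$ we have $\beta_j\ge(j/k)\beta_k$. So $t_k\ge(k+1)\beta_k/2$ and $\alpha_k\le2\beta_k/(k+1)\le\mu$, and Lemma \ref{lem:acc} applies. By the Cauchy--Schwarz inequality,
\[
\norm{u^k}^2\le\big(\norm{u^k-\nabla f(x^\star)}+G\big)^2\le\Big(L+\frac G\delta\Big)\Big(\frac1L\norm{u^k-\nabla f(x^\star)}^2+G\delta\Big).
\]
Since $\beta_k\le\beta$, the lemma gives $E_k-E_{k-1}\le\beta_kG\delta/2$. Summing and dividing by $t_N$, we get
\[
F(\overline x^N)-s^\star\le\frac{D^2}{2t_N}+\frac{G\delta}2 .
\]
Next, $t_N\ge\int_0^N\min\{\mu s/2,\beta\}\,ds$. If $\mu N\le2\beta$, the integral equals $\mu N^2/4$. Otherwise it equals $\beta N(1-a)$ with $a=\beta/(\mu N)<1/2$, and $1/(1-a)\le1+2a$. In both cases
\[
\frac1{t_N}\le\frac1{\beta N}+\frac4{\mu N^2}.
\]
Since $D^2/(\beta N)=L\delta^2+G\delta$, we conclude that $F(\overline x^N)-s^\star\le G\delta+L\delta^2/2+2D^2/(\mu N^2)$. This is \eqref{eq:acc}.
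\end{proof}

A three-term bound of similar shape is known for minibatch stochastic gradients \cite{WS21}, with the inverse batch size in the role of $\kappa^2$. The errors considered here are deterministic and may be adversarial.

\section{Lower complexity bounds}\label{sec:low}

We now show that Theorems \ref{th:1}, \ref{th:2} and \ref{th:acc} are sharp. Fix $\sigma\in[0,1[$, $D,M,K,L>0$ and $G\ge0$. We consider three classes of problems \eqref{eq:problem}, on Euclidean spaces of arbitrary dimension. Each problem has a solution $x^\star$ within distance $D$ of the starting point $0$.
\begin{itemize}
\item[$\mathcal P_1$:] $f$ is $M$-Lipschitz, $g$ is $K$-Lipschitz, and $C$ is arbitrary.
\item[$\mathcal P_2$:] $f$ is $M$-Lipschitz, $g$ is arbitrary, and $C=\HH$.
\item[$\mathcal P_3$:] $\nabla f$ is $L$-Lipschitz, $\norm{\nabla f(x^\star)}\le G$, $g$ is arbitrary, and $C=\HH$.
\end{itemize}

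A \emph{method} knows $\HH$, $C$ and all the constants. It has access to two oracles. The first receives a point and returns the value and a subgradient of $f$ there. The second receives any pair $(\alpha,z)$ and returns a $\sigma$-approximate solution $(x,w,\epsilon)$ together with $g(x)$. The method calls each oracle at most $N$ times, adaptively and in any order, and then outputs a point $\hat x\in C$. There is no other restriction on it.

Let $\mathcal E_N(\mathcal P)$ be the infimum, over deterministic methods, of the supremum of $F(\hat x)-s^\star$ over the problems in $\mathcal P$ and their admissible oracles. Define $\mathcal E_N^{\rm r}(\mathcal P)\le\mathcal E_N(\mathcal P)$ in the same way for randomized methods and the expected error.

We start from the classical lower bound for Lipschitz functions \cite{NY}, with the constant of \cite{DT}. The Appendix proves it in the following form.

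\begin{proposition}\label{prop:hard}
Let $N\ge1$ and $\eta\in\left]0,1\right[$. There are $n$ and a random function $h:\R^n\to\R_+$ with a subgradient selection $h'$, drawn from a finite family, with the following properties. Each $h$ is convex and $1$-Lipschitz, and vanishes at a point of norm $1$. Every deterministic procedure that evaluates $(h,h')$ at no more than $N$ points and then outputs $\hat z$ satisfies $\EE\,h(\hat z)\ge(1-\eta)/\sqrt{N+1}$.
\end{proposition}

Reducing an inexact oracle to nonsmooth minimization is an idea from \cite{DGN1}. The reduction needed for \eqref{eq:rel} is the next lemma. It exhibits functions for which a $\sigma$-approximate proximal step, with any stepsize, reveals no more than one value and one subgradient.

\begin{lemma}\label{lem:oracle}
Let $\phi:\R^d\to\R$ be convex and $1$-Lipschitz, let $\phi'(z)\in\partial\phi(z)$, and let $\Lambda\ge0$. Define
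\begin{equation}\label{eq:hardg}
g(z,t)=\Lambda\,(\kappa\phi(z)-t)_+,\qquad(z,t)\in\R^d\times\R .
\end{equation}
Then $g$ is convex and $\Lambda/\sqrt{1-\sigma^2}$-Lipschitz. For every $\alpha>0$, a $\sigma$-approximate solution $(x,w,0)$ at $(\alpha,(z,t))$, and the value $g(x)$, can be computed from the query, $\phi(z)$ and $\phi'(z)$.
\end{lemma}

\begin{proof}
The first claim follows from $1+\kappa^2=1/(1-\sigma^2)$. For the second, set
\[
\rho=\min\Big\{(\kappa\phi(z)-t)_+,\ \frac{\alpha\Lambda}{1-\sigma^2}\Big\},\qquad\omega=\frac{(1-\sigma^2)\rho}\alpha\in[0,\Lambda],
\]
and take $x=(z,t+\rho)$ and $w=\omega(\kappa\phi'(z),-1)$. If $\kappa\phi(z)-t-\rho$ is negative, then $\omega=0$; if it is positive, then $\omega=\Lambda$. So in all cases the convex minorant $(z',t')\mapsto\omega(\kappa\phi(z')-t')$ of $g$ coincides with $g$ at $x$. This determines $g(x)$ and shows that $w\in\partial g(x)$. Finally,
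\[
\alpha w+x-(z,t)=\rho\,\big((1-\sigma^2)\kappa\phi'(z),\ \sigma^2\big).
\]
The squared norm of this vector is at most $\rho^2(\sigma^2(1-\sigma^2)+\sigma^4)=\sigma^2\norm{x-(z,t)}^2$.
\end{proof}

\begin{theorem}\label{th:low}
For every $N\ge1$,
\begin{gather*}
\mathcal E_N^{\rm r}(\mathcal P_1)\ge\frac{D\sqrt{M^2+\sigma^2K^2}}{\sqrt{N+1}},\qquad
\mathcal E_N^{\rm r}(\mathcal P_2)\ge\frac{\max\{1,\kappa\}MD}{\sqrt{N+1}},\\
\mathcal E_N^{\rm r}(\mathcal P_3)\ge\frac{\kappa GD}{\sqrt{N+1}}+\frac{\kappa^2LD^2}{2(N+1)} .
\end{gather*}
\end{theorem}

\begin{proof}
In each case we draw a problem from a finite family and bound from below the mean error of every deterministic method. Conditioning on the random seed gives the same bound for randomized methods, and some problem in the family has at least the mean error. At the end we let $\eta\to0$.

\emph{Class $\mathcal P_1$.} Let $h^{(1)},h^{(2)}$ be independent copies of the function in Proposition \ref{prop:hard}. Put
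\[
(D_1,D_2)=\frac{D\,(M,\sigma K)}{\sqrt{M^2+\sigma^2K^2}},\qquad\phi_i=D_i\,h^{(i)}(\cdot/D_i),
\]
with $\phi_2=0$ if $\sigma=0$. On $\R^n\times\R^n\times\R$ define
\[
C=\{(z_1,z_2,t):t=0\},\qquad f=M\phi_1(z_1),\qquad g=K\sqrt{1-\sigma^2}\,(\kappa\phi_2(z_2)-t)_+,
\]
and answer the proximal queries as in Lemma \ref{lem:oracle}. On $C$ we have $F=M\phi_1(z_1)+\sigma K\phi_2(z_2)$. So $s^\star=0$ is attained at a point of norm $D$, and the problem belongs to $\mathcal P_1$.

For fixed $h^{(2)}$, the method is a deterministic procedure that evaluates $h^{(1)}$ at most $N$ times. By Lemma \ref{lem:oracle}, the same is true with the roles exchanged. Applying Proposition \ref{prop:hard} twice, we get
\[
\EE\,F(\hat x)\ge(1-\eta)\frac{MD_1+\sigma KD_2}{\sqrt{N+1}}=(1-\eta)\frac{D\sqrt{M^2+\sigma^2K^2}}{\sqrt{N+1}} .
\]

\emph{Class $\mathcal P_3$.} Let $\phi=Dh(\cdot/D)$, $\delta=\kappa D/\sqrt{N+1}$ and $\Lambda=G+L\delta$. On $\R^n\times\R$ take $g$ as in \eqref{eq:hardg} and
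\[
f(z,t)=Gt+\frac L2t^2 .
\]
Then $F\ge0$, because $g(z,t)\ge G|t|$ for $t<0$. Also $F(z^\star,0)=0$, where $z^\star$ is a zero of $\phi$ of norm $D$, and $\norm{\nabla f(z^\star,0)}=G$. So the problem belongs to $\mathcal P_3$. For all $(z,t)$,
\[
F(z,t)\ge Gt+\frac L2t^2+\Lambda(\kappa\phi(z)-t)\ge\Lambda\kappa\phi(z)-\frac L2\delta^2 .
\]
The oracle of $f$ does not depend on $h$. Hence Lemma \ref{lem:oracle} and Proposition \ref{prop:hard} give $\EE\,F(\hat x)\ge(1-\eta)\Lambda\delta-L\delta^2/2$. As $\eta\to0$ this tends to $G\delta+L\delta^2/2$.

\emph{Class $\mathcal P_2$.} The last construction with $L=0$ and $G=M$ gives the bound $\kappa MD/\sqrt{N+1}$. The choice $f=M\phi$ and $g=0$ gives $MD/\sqrt{N+1}$.
\end{proof}

The terms $KD/N$ and $LD^2/N^2$ are necessary already for exact proximal steps, which are admissible for every $\sigma$. For the second term, take $g=0$ and use the following known result \cite{NY,Dr}. There is an absolute constant $c_0>0$ such that, in sufficiently high dimension, every deterministic method making $N$ first-order calls has error at least $c_0LD^2/N^2$ on some convex function with an $L$-Lipschitz gradient and a minimizer in $B_D$. For the first term, the Appendix gives a chain construction in the manner of \cite{WS16}.

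\begin{proposition}\label{prop:chain}
For every $N\ge1$, $\mathcal E_N(\mathcal P_1)\ge KD/(2N+2)$.
\end{proposition}

Below, $\asymp$ denotes equality up to absolute constant factors, uniformly in $N$ and in all parameters. The symbol $\sim$ means that the ratio tends to $1$ as $N\to\infty$ with the parameters fixed.

\begin{corollary}\label{cor}
We have
\begin{align*}
\mathcal E_N(\mathcal P_1)&\asymp\frac{(M+\sigma K)D}{\sqrt N}+\frac{KD}N,&\mathcal E_N(\mathcal P_1)&\sim\frac{D\sqrt{M^2+\sigma^2K^2}}{\sqrt N},\\
\mathcal E_N(\mathcal P_2)&\asymp\frac{\max\{1,\kappa\}MD}{\sqrt N},&\mathcal E_N(\mathcal P_2)&\sim\frac{\max\{1,\kappa\}MD}{\sqrt N},
\intertext{and, for $\sigma>0$,}
\mathcal E_N(\mathcal P_3)&\asymp\frac{\kappa GD}{\sqrt N}+\frac{\kappa^2LD^2}N+\frac{LD^2}{N^2},&\mathcal E_N(\mathcal P_3)&\sim\frac{\kappa GD}{\sqrt N}+\frac{\kappa^2LD^2}{2N}.
\end{align*}
The relations in the right-hand column also hold for $\mathcal E_N^{\rm r}$.
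\end{corollary}

\begin{proof}
The lower estimates come from Theorem \ref{th:low}, Proposition \ref{prop:chain} and the bound $c_0LD^2/N^2$. The upper estimates for $\mathcal P_1$ and $\mathcal P_2$ are Theorems \ref{th:1}(iii) and \ref{th:2} with $\epsilon_k\equiv0$. For $\mathcal P_3$, take $\gamma=1/2$ in \eqref{eq:acc} and use $1/(1-\sigma^2)=1+\kappa^2$. This gives the bound
\[
\frac{\sqrt2\,\kappa GD}{\sqrt N}+\frac{5\kappa^2LD^2}N+\frac{4LD^2}{N^2}.
\]
For the asymptotic statement take $\gamma=1/(1+\sqrt N)$, which makes the last term of \eqref{eq:acc} of order $N^{-3/2}$.
\end{proof}

\section{Conclusions}\label{sec:con}

Under the relative criterion \eqref{eq:rel}, we found the optimal error for three classes of composite problems, up to absolute constants for all parameter values and with the exact leading constant as $N\to\infty$. In the nonsmooth case, a slowly varying dual correction makes the P$\epsilon$-SMs of \cite{DM} optimal. In the smooth case, the difficulty reported in \cite{DM} is a property of the oracle: a rate $\mathcal O(1/N^2)$ needs more than \eqref{eq:rel} applied to $g$.

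Our rates use parameters that depend on $N$ and on the constants of the class, and those of Section \ref{sec:conv} concern averaged iterates. The lower bounds require a dimension that grows with $N$. We have not determined the optimal constants in the lower-order terms, and we have not treated Polyak stepsizes.

\section*{Appendix}

\noindent{\it Proof of Proposition \ref{prop:hard}.}
The construction is a randomized form of Nemirovski's function. A norm term handles distant queries, as in \cite{DG}. Let $m=N+1$. Choose $\gamma\in\left]0,1\right[$ so small that
\[
(1-\gamma)\big(m^{-1/2}-(m+1)\gamma\big)\ge(1-\eta)m^{-1/2}.
\]
Put $\tau=\gamma/9$ and take $n\ge m+m^2/(\tau^2\gamma)$. Let $(i_1,\dots,i_m)$ be a uniformly random tuple of distinct elements of $\{1,\dots,n\}$. For $1\le k\le m$ define
\[
h_k(z)=\max\big\{0,\ \norm{z}-1,\ l_1(z),\dots,l_k(z)\big\},\qquad l_j(z)=z_{i_j}+m^{-1/2}-j\gamma .
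\]
Let $h_k'(z)$ be the gradient of the first term in this list that attains the maximum. The function $h:=h_m$ is convex, nonnegative and $1$-Lipschitz. It vanishes at the unit vector whose coordinates $i_1,\dots,i_m$ equal $-m^{-1/2}$.

Call $z$ \emph{$k$-regular} if $|z_{i_j}|\le\tau\norm{z}$ for all $j\ge k$. Let $z$ be $k$-regular and $j>k$. If $\norm{z}\le4$, then $l_j(z)-l_k(z)\le8\tau-\gamma<0$. If $\norm{z}>4$, then $l_j(z)<\norm{z}/2+1<\norm{z}-1$. Hence $(h,h')(z)=(h_k,h_k')(z)$. The same two cases show that $h(z)\ge m^{-1/2}-(m+1)\gamma$ if $z$ is $m$-regular.

We may assume that the procedure makes exactly $N$ queries and is defined for all sequences of answers. Consider the auxiliary run in which the $k$-th query $z^k$ is answered by $(h_k,h_k')(z^k)$, and denote its output by $z^m$. Then $z^k$ depends only on $i_1,\dots,i_{k-1}$. Given these indices, each $i_j$ with $j\ge k$ is uniform on a set of more than $n-m$ elements. At most $\tau^{-2}$ coordinates of $z^k$ exceed $\tau\norm{z^k}$ in absolute value. So, with probability at least $1-m^2\tau^{-2}/(n-m)\ge1-\gamma$, the point $z^k$ is $k$-regular for every $k\le m$. On this event the true run coincides with the auxiliary one, by induction on $k$, and $h(\hat z)\ge m^{-1/2}-(m+1)\gamma$. Since $h\ge0$, the claim follows from the choice of $\gamma$.\hfill$\square$

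\bigskip
\noindent{\it Proof of Proposition \ref{prop:chain}.}
Let $m=N+1$, $\HH=\R^{2m}\times\R^{2m}$, $C=\R^{2m}\times\{0\}$ and $f=0$. Given orthonormal vectors $a_1,\dots,a_m\in C$ and $c_1,\dots,c_m\in C^\perp$, put $v_j^\pm=(a_j\pm c_j)/\sqrt2$. The vectors
\[
n_1=v_1^-,\qquad n_j=(v_j^--v_{j-1}^+)/\sqrt2\quad(2\le j\le m)
\]
are orthonormal. With $\beta=D/\sqrt{2m}$, define
\[
V=\{x:\inpr{n_1}{x}=\beta,\ \inpr{n_j}{x}=0\text{ for }2\le j\le m\},\qquad g=K\dist(\cdot,V).
\]
The point $(D/\sqrt m)\sum_ja_j$ lies in $C\cap V$ and has norm $D$. So the problem belongs to $\mathcal P_1$ and $s^\star=0$.

The exact answer to a proximal query $(\alpha,z)$ is determined by the query and the vector
\[
z-P_V(z)=(\inpr{n_1}{z}-\beta)n_1+\sum_{j\ge2}\inpr{n_j}{z}n_j .
\]
If $z$ is orthogonal to $a_j$ and $c_j$ for all $j\ge k$, this vector involves only the pairs $(a_j,c_j)$ with $j\le k$. Given a deterministic method, we can therefore choose $(a_k,c_k)$ after its $k$-th proximal query, orthogonal to the first $k$ query points and to the earlier pairs. We count the output $\hat x\in C$ as the $m$-th query. Each of $a_k$ and $c_k$ is subject to at most $2m-1$ linear conditions, so the choice is possible.

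Put $\xi_j=\inpr{v_j^+}{\hat x}=\inpr{v_j^-}{\hat x}$. Then $\xi_m=0$, and the Cauchy--Schwarz inequality gives
\[
\dist(\hat x,V)^2=(\xi_1-\beta)^2+\frac12\sum_{j=2}^m(\xi_j-\xi_{j-1})^2\ge\frac{\beta^2}{2m-1}.
\]
Hence $F(\hat x)\ge KD/(2m)$.\hfill$\square$

\end{document}
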